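\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Edge eigenvalue statistics of dilute real random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider real $N\times N$ matrices with i.i.d.\ symmetrically distributed entries of variance $1/N$, bounded in modulus by a constant less than one, and such that $N$ times the fourth moment converges. The mean number $d$ of non-zero entries per row may stay bounded, and for entries $0,\pm d^{-1/2}$ every $d>1$ is allowed. The eigenvalues near any fixed point of the unit circle are shown to converge in law to the edge process of the real Ginibre ensemble, up to an explicit change of scale and an independent Gaussian shift. With probability tending to one the spectral radius is at most $1+N^{-1/2+\epsilon}$. The limit law of the largest real eigenvalue follows. For such couplings it gives the probability that all non-oscillatory modes of May's dilute web are stable at the threshold.
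\end{abstract}

\maketitle

Exactly solvable random matrix ensembles owe much of their use to universality, the principle that local eigenvalue statistics are insensitive to the law of the entries. For non-Hermitian matrices the solvable models are the Gaussian ensembles of Ginibre \cite{Gi65}. In these every index is coupled to every other. The matrices met in the study of networks are usually quite different, with only a few non-zero entries in each row, and it must be asked which of the Gaussian results survive.

Let $\Lambda_1,\dots,\Lambda_n$ be the eigenvalues of an $n\times n$ matrix of independent standard real Gaussians. The densities of the real and of the complex eigenvalues were found in \cite{EKS94,Ed97}. The formulas show that, uniformly in $n$, both are $O(e^{-x^2/2})$ at modulus $\sqrt n+x$, $x\ge0$. Forrester and Nagao \cite{FN07} expressed the real and the complex correlations as Pfaffians. The full correlations and their scaling limits are given by Borodin and Sinclair \cite{BS09}; see \cite{FM09} for odd $n$. In particular, for fixed $|\lambda_*|=1$,
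\begin{equation}\label{gin}
\{\Lambda_j/\lambda_*-\sqrt n\}\ \longrightarrow\ \Xi_{\lambda_*}
\end{equation}
in law for the vague topology, where $\Xi_{\lambda_*}$ is a simple point process. For $\lambda_*=\pm1$ it is Pfaffian, with both real and complex points. Otherwise it is the edge process of the complex Ginibre ensemble. The process $\Xi_1$ has a largest real point $L$, whose continuous distribution function ${\cal F}$ is evaluated in \cite{RS14,PTZ17}.

The largest real eigenvalue was studied in \cite{FN07} because of May's model of a biological web \cite{Ma72},
\begin{equation}\label{may}
\frac{d\vec y}{dt}=(-1_N+B)\vec y .
\end{equation}
The entries of $B$ are independent. Each is zero with probability $1-c$, and is otherwise distributed as $s\eta$, where $\eta$ has mean zero and variance one. May's threshold is $s\sqrt{Nc}=1$, and the real eigenvalues govern the non-oscillatory solutions. The formulas of \cite{FN07} give the probability that these are stable at the threshold when $c=1$ and $\eta$ is Gaussian. They do not cover a dilute web.

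For dense matrices, edge universality was proved by Tao and Vu \cite{TV15} under matching of four moments, and by Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES21} without it. The spectral radius was located to precision $N^{-1/2+\epsilon}$ in \cite{AEK21}. Both kinds of result were obtained by He \cite{He23} for Erd\H{o}s--R\'enyi digraphs whose mean degree is at least a small power of $N$. When $Nc$ is bounded, the results known to us are macroscopic. They give the limiting spectral measure \cite{SSS23} and the leading order position of the edge \cite{Co23,CZ26}. For symmetric matrices, edge universality at bounded degree is known for random regular graphs \cite{HMY24}.

Here we determine the edge statistics without requiring $Nc$ to grow. Let $X$ be real and $N\times N$, with eigenvalues $\lambda_j$. Its entries are i.i.d., with a law that may depend on $N$, and for a constant $a$
\begin{equation}\label{H}
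X_{ij}\stackrel{d}{=}-X_{ij},\qquad \E X_{ij}^2=\frac1N,\qquad |X_{ij}|\le a<1,\qquad \mu_N:=N\,\E X_{ij}^4\to\mu .
\end{equation}
Note that $1/N\le\mu_N\le a^2$. Let $Z$ be a standard real Gaussian independent of $\Xi_{\lambda_*}$.

\stat{Theorem 1}{\it Assume (\ref{H}) and fix $|\lambda_*|=1$. Then, in law for the vague topology,
\begin{equation}\label{main}
\Big\{\sqrt{(1-\mu)N}\,(\lambda_j/\lambda_*-1)\Big\}\ \longrightarrow\ \Xi_{\lambda_*}+\tfrac12\sqrt\mu\,Z ,
\end{equation}
the same shift being applied to all points. With probability tending to one $X$ has a real eigenvalue, and the largest of these satisfies, in law,}
\begin{equation}\label{largest}
\sqrt{(1-\mu)N}\,(\lambda^{\rm r}_{\max}-1)\ \longrightarrow\ L+\tfrac12\sqrt\mu\,Z .
\end{equation}

\stat{Theorem 2}{\it Assume (\ref{H}). For each $\epsilon>0$, $\ \Pr(\max_j|\lambda_j|>1+N^{-1/2+\epsilon})\le N^{-1+o(1)}$.}
\medskip

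To apply this to (\ref{may}), let $\eta$ be symmetric and bounded, and suppose $Nc\to d$ with $\|\eta\|_\infty^2<d\le\infty$. Then $X=B/(s\sqrt{Nc})$ satisfies (\ref{H}) with $\mu=\E\eta^4/d$. For $s\sqrt{Nc}=1+x/\sqrt N$ we obtain
\begin{equation}\label{stab}
\lim_{N\to\infty}\Pr(\hbox{all real eigenvalues of $-1_N+B$ are negative})
=\E\,{\cal F}\Big(-\sqrt{1-\mu}\,x+\tfrac12\sqrt\mu\,Z\Big).
\end{equation}
Thus the law of Forrester and Nagao holds unchanged whenever $Nc\to\infty$, however slowly. For $\eta=\pm1$ formula (\ref{stab}) holds for all $d>1$, that is, down to the percolation threshold. For $d<1$ the non-trivial strong components of the web are cycles with probability tending to one. The non-zero eigenvalues of $X$ then have modulus $(Nc)^{-1/2}$, and (\ref{main}) fails.

The reason for (\ref{main}) is that, at the edge, diluting the bonds of the web is equivalent to diluting its sites. We show that $X$ has the same edge statistics as a real Ginibre matrix from which each index has been deleted independently with probability about $\mu$. The key estimate, Lemma 2, implies that changing a whole row has only a small effect on ratios of characteristic polynomials, although the entries are of order one. A replacement argument then leaves only terms of fourth order, and the term due to the bonds cancels the term due to the sites.

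Several ideas are borrowed. The comparison of log-determinants at randomly sampled points is from \cite{TV15}. Deleting rows in order to prove delocalization goes back to \cite{RV15}, and the exclusion of tangles to Friedman and Bordenave \cite{Bo20}. For sparse symmetric matrices, the fourth cumulant was absorbed into a moving edge in \cite{LS18}, and a Gaussian shift of the edge was found in \cite{HLY20}.

We now fix notation. Let ${\mathfrak M}$ be the class of matrices with independent symmetric entries, not necessarily of the same law, such that $|X_{ij}|\le a$ and $\E X_{ij}^2\le C/N$. It is closed under transposition and under setting entries to zero. Row $j$ of $X$ is written $X_j$, and $X^{(j)}$ is $X$ with that row set to zero. For a parameter $N^{-1/4}\le q\le N^{-1/5}$, and $|z|\le1+q^2$, put
\begin{equation}
Y=1-zX,\qquad P=\det Y,\qquad G=Y^{-1},\qquad m=\|G\|_F^2/(Nq)^2 ,
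\end{equation}
with $m=\infty$ if $P=0$. Here $\|\cdot\|_F$ is the Frobenius norm, while $|v|$ will be the Euclidean norm. A superscript on $X$ is inherited by $Y,P,G,m$.

An event is {\it negligible} if its probability is $O(N^{-K})$ for every $K$. We write $U\prec V$ on ${\cal A}$, or $U=O_\prec(V)$, if ${\cal A}\cap\{|U|>N^\beta V\}$ is negligible for every $\beta>0$. All estimates are uniform in the indices, in $z$ and in the laws of the entries. Whenever such an estimate is integrated, the integrand is bounded by a power of $N$, so negligible events may be ignored.

Let $S$ be a sum of independent symmetric vectors, each of seminorm at most $h$. The inequality of Hoffmann-J{\o}rgensen \cite{HJ74} states that $\Pr(\|S\|>2x+h)\le4\Pr(\|S\|>x)^2$. Iterating it from Chebyshev's inequality gives, for any $\beta,K>0$,
\begin{equation}\label{HJ}
\|S\|\le C_{\beta,K}\big(h+N^\beta(\E\|S\|^2)^{1/2}\big)\quad\hbox{with probability at least }1-N^{-K}.
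\end{equation}
In particular, if a row $\zeta$ of a matrix in ${\mathfrak M}$ is independent of a vector $v$ and a matrix $H$, then
\begin{equation}\label{row}
\zeta v\prec\|v\|_\infty,\qquad |\zeta H|\prec\max_i|H_i| .
\end{equation}

Call $X_{ij}$ {\it big} if $|X_{ij}|>1/\log N$, and in that case draw an edge $i\to j$. Set $\ell=\lceil\log\log N\rceil$. A {\it tangle} is a subgraph, connected when directions are ignored, with at most $4\ell$ vertices and more edges than vertices. We call $X$ {\it untangled} if it has no tangle. Each edge has probability at most $C\log^2N/N$. Hence, outside a negligible event, all degrees are at most $\log^3N$ and all balls of radius $O(\ell)$ have $N^{o(1)}$ vertices.

\stat{Lemma 1}{\it Let $X\in{\mathfrak M}$. (a) The probabilities of a tangle, of a tangle through a given vertex, and of a tangle through a given edge $i\to j$ with $i\ne j$, are at most $N^{-1+o(1)}$, $N^{-2+o(1)}$ and $N^{-3+o(1)}$ respectively. (b) Outside a negligible event, if $X^{(1)}$ is untangled then $\Pr(X\hbox{ has a tangle}\,|\,X^{(1)})\le N^{-1/2}$.}

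\pf For (a) it suffices to count tangles with $k\le4\ell$ vertices and $k+1$ edges. There are $N^{o(1)}$ shapes. Each has at most $N^k$, $kN^{k-1}$ or $k^2N^{k-2}$ placements in the three cases, and each placement has probability at most $N^{-k-1+o(1)}$.

For (b), remove from a tangle of $X$ the edges leaving vertex $1$. Every remaining component contains vertex $1$ or the head of a removed edge, and has at most one cycle. If no component contains two such ends, the removed edges were bridges, so a component containing a head has a cycle. Thus some edge leaving $1$ has its head within distance $4\ell$, in the graph of $X^{(1)}$, of vertex $1$, of another head, or of a cycle of length at most $4\ell$. The first two possibilities have conditional probability at most $N^{-1+o(1)}$. The probability of $k$ disjoint short cycles is at most $(N^{o(1)})^k/k!$. Outside a negligible event a maximal disjoint family therefore has fewer than $N^{1/10}$ members, and the third possibility has conditional probability at most $N^{-9/10+o(1)}$.\done

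The main estimate says that $Y$ is invertible in the maximum norm, up to a small error, on any family of vectors that is confined to a small ellipsoid by the remaining rows when a few rows are hidden.

\stat{Lemma 2}{\it Let $X\in{\mathfrak M}$ and $\sigma>0$. For each set of indices $T$ let $A_T\ge0$ be a Hermitian matrix depending only on the rows of $X$ outside $T$, and let ${\cal E}_T=\{A_T^{1/2}w:|w|\le1\}$. On the event that $X$ is untangled and $\tr A_T\le(|T|+1)N\sigma^2$ for all $T$, we have, simultaneously for all $v\in\bigcap_T{\cal E}_T$,}
\begin{equation}\label{max}
\|v\|_\infty\prec\|Yv\|_\infty+\sigma .
\end{equation}

\pf Fix $\beta,K>0$ and an index $i$. Split $X=X^{\rm b}+X^{\rm s}$ into its big entries and the rest. Let $T$ be the set of vertices reached from $i$ by directed paths of length at most $\ell-1$. We may assume $|T|\le N^{o(1)}$.

If $X$ is untangled, the graph induced on $T$ has at most one cycle. Indeed two edges outside a breadth first tree, together with the four paths joining their ends to $i$, would form a tangle. So there are at most two directed walks in $T$ with given length and endpoints. Choose $a<a'<1$. The Neumann series shows that row $i$ of $(1-zX^{\rm b}_{TT})^{-1}$ has entries $b_k$ with $|b_k|\le C(a')^{{\rm dist}(i,k)}$. Solving the rows $T$ of $v=zXv+Yv$ gives
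\begin{equation}\label{solve}
v_i=\sum_{k\in T}b_k(Yv)_k+z\sum_{k\in T,\ l\notin T}b_kX^{\rm b}_{kl}v_l+zSv,\qquad S:=\sum_{k\in T}b_kX^{\rm s}_k .
\end{equation}
The first sum is at most $N^{o(1)}\|Yv\|_\infty$.

Only vertices $k$ at distance $\ell-1$ contribute to the second sum. Their rows were not inspected in finding $T$. Conditionally on the exploration and on the rows outside $T$, which determine $A_T$, they therefore have their original law. The set ${\cal L}=\{l:(A_T)_{ll}>N^{2\beta}\sigma^2\}$ has at most $N^{1-2\beta+o(1)}$ elements. The expected number of edges from these vertices into ${\cal L}$ is thus at most $N^{-\beta}$, and with probability $1-O(N^{-K})$ there are at most $K/\beta$ of them. For these edges use $|v_l|\le\|v\|_\infty$. For the others use $|v_l|\le(A_T)_{ll}^{1/2}\le N^\beta\sigma$. The second sum is then at most $C(a')^{\ell}\|v\|_\infty+N^{\beta+o(1)}\sigma$.

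Now condition also on all the big entries. The remaining entries in the rows $T$ are independent and symmetric, of variance at most $C/N$. For $h>0$ define the seminorm
$$\|S\|_h=\sup\{|Sv|:v\in{\cal E}_T,\ \|v\|_\infty\le h\}.$$
Each entry contributes to $S$ a vector of seminorm at most $Ch/\log N$, and $\E\|S\|_h^2\le\E\,SA_TS^*\le N^{o(1)}\sigma^2$. Every $v\in{\cal E}_\emptyset$ has $\|v\|_\infty\le\sqrt N\sigma$, so we need (\ref{HJ}) only for the $O(\log N)$ values $h=2^j\sigma\le2\sqrt N\sigma$, $j\ge0$. It gives $|Sv|\le C\|v\|_\infty/\log N+N^{\beta+o(1)}\sigma$.

Altogether $|v_i|\le N^{\beta+o(1)}(\|Yv\|_\infty+\sigma)+o(1)\|v\|_\infty$. Take a union bound over $i$ and absorb the last term.\done

\stat{Lemma 3}{\it Let $X\in{\mathfrak M}$. The following hold on the event that $X$ is untangled.

(a) If $m\le10$, all rows and columns of $G$ have norm $O_\prec(q\sqrt N)$, and $G_{ij}\prec1$.

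(b) If $m(z),m(z')\le10$, where $|z'|=1$ and $|z-z'|\le q^2$, then $G_{ij}(z)-G_{ij}(z')\prec q$.

(c) If $\min(m,m^{(j)})\le10$, then $(P/P^{(j)})^{\pm1}\prec1$ and $\|G-G^{(j)}\|_F/(Nq)\prec q$.}

\pf Let $Y_{-T}$ be $Y$ with the rows $T$ deleted, and take $A_T=11\,(Y_{-T}^*Y_{-T}+(Nq)^{-2})^{-1}$. If $m\le10$, then ${\cal E}_T$ contains every $Gw$ with $|w|\le1$. Also $A_T-A_\emptyset$ has rank at most $|T|$, so $\tr A_T\le11(10+|T|)(Nq)^2$. Lemma 2 with $\sigma=Cq\sqrt N$ bounds the rows of $G$, and transposition bounds the columns.

Next let $A_T$ be the orthogonal projection onto the sum of the kernels of $Y_{-(T\cup\{j\})}(z)$ and $Y_{-(T\cup\{j\})}(z')$, where we allow $z'=z$. If $Y_{-\{j\}}$ has full rank at both points, then $\tr A_T\le2(|T|+1)$. Lemma 2 gives
\begin{equation}\label{ker}
\|v\|_\infty\prec\|Y(z)v\|_\infty+|v|/\sqrt N\qquad\hbox{for }v\in\ker Y_{-\{j\}}(z)+\ker Y_{-\{j\}}(z').
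\end{equation}
The choice $v=Ge_j$ completes (a). For $v=(G(z)-G(z'))e_j$ we have $Y(z)v=(z/z'-1)(G(z')-1)e_j$, and (b) follows.

For (c), let $v$ be a unit vector spanning $\ker Y_{-\{j\}}$, chosen independently of $X_j$. Write $Yv=\gamma e_j$ and $Y^{(j)}v=\gamma'e_j$, so that $P:P^{(j)}=\gamma:\gamma'$. By (\ref{row}), and by (\ref{ker}) for both $X$ and $X^{(j)}$,
$$\max(|\gamma|,|\gamma'|)\prec\|v\|_\infty\prec\min(|\gamma|,|\gamma'|)+N^{-1/2}.$$
The $j$th columns of $G$ and $G^{(j)}$ are $v/\gamma$ and $v/\gamma'$. By (a), $1/\max(|\gamma|,|\gamma'|)\prec q\sqrt N$, so the term $N^{-1/2}$ can be dropped. This proves the first claim, and shows that both columns have norm $O_\prec(q\sqrt N)$. Finally,
$$G-G^{(j)}=G^{(j)}e_j\,(G_j-e_j^T)=Ge_j\,zX_jG^{(j)} .$$
Use the first form and (a) if $m\le10$. Use the second form, (a) and (\ref{row}) if $m^{(j)}\le10$.\done

These estimates already confine the spectrum.

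\smallskip\noindent{\it Proof of Theorem 2.} Take $q=N^{-1/4}$, and fix $z$ with $1-|z|^2\ge N^{-1/2+\epsilon}$, where we may assume $\epsilon<1/2$. Let a prime refer to $X^{(1)}$, and let ${\cal U},{\cal U}'$ be the events that $X,X^{(1)}$ are untangled. Put $g=zX_1G'e_1$ and $S=|z|^2\sum_{j\ne1}|X_1G'e_j|^2$. Then
$$G=G'+\frac{zG'e_1X_1G'}{1-g},\qquad |G_1|^2=\frac{1+S}{|1-g|^2}.$$
Let $I\subset I'\subset(1,4)$ be fixed compact intervals, with $I$ in the interior of $I'$. Let $0\le\phi\le1$ be smooth, equal to $1$ on $I$ and supported in the interior of $I'$. Exchangeability of the indices gives
\begin{equation}\label{sum}
\sqrt N\,\E\big[1_{\cal U}\,m\phi(m)\big]=\E\Big[1_{\cal U}\,(1+S)\frac{\phi(m)}{|1-g|^2}\Big].
\end{equation}

Multiply $X_1$ by $y$, and let $f(y)$ be the resulting value of $m\phi(m)$, or of $\phi(m)/|1-yg|^2$. On ${\cal U}$,
$$f(1)+f(-1)-2f(0)\prec(|g|+q)^2\,1_{m'\in I'} .$$
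The indicator comes from Lemma 3(c). The bound follows from Taylor's theorem if $|g|\le1/2$, and from $(1\mp g)^{-1}\prec1$ otherwise. Both ${\cal U}$ and $S$ are unchanged by $X_1\mapsto-X_1$. Moreover, on ${\cal U}'\cap\{m'\in I'\}$ we have $S\prec\sqrt N$ and $\E(|g|^2|X^{(1)})\prec q^2$. So on both sides of (\ref{sum}) we may replace $f(1)$ by $f(0)$, with an error at most $N^{\epsilon/2}\pi(I')+N^{-K}$, where $\pi(I):=\Pr({\cal U}',\,m'\in I)$.

On the left now use Lemma 1(b). On the right use ${\cal U}\subset{\cal U}'$ and $\E(S|X^{(1)})\le|z|^2\sqrt N\,m'$. The result is
$$\sqrt N(1-|z|^2)\,\pi(I)\le CN^{\epsilon/2}\pi(I')+CN^{-K}.$$
Iteration along any fixed number of nested intervals shows that ${\cal U}'\cap\{3/2\le m'\le7/2\}$ is negligible. By Lemma 3(c), so is ${\cal U}\cap\{2\le m\le3\}$.

Take the union over a grid of mesh $N^{-5}$ in the disk $|z|^2\le1-N^{-1/2+\epsilon}$. We have $m(0)=N^{-1/2}$. If $P$ vanished in the disk, $m$ would take the value $5/2$ there, and would lie in $[2,3]$ at a nearby grid point. Hence on ${\cal U}$, apart from a negligible event, $P$ has no zero in the disk. Lemma 1(a) completes the proof.\done

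For Theorem 1 we give weights to the sites. Call $X={\rm diag}(t_1,\dots,t_N)\,\xi$ {\it admissible} if the $t_i$ are i.i.d., the $\xi_{ij}$ are i.i.d., all are independent and symmetric, and
\begin{equation}
\E t_i^2=1,\qquad \E\xi_{ij}^2=1/N,\qquad |t_i|\le C,\qquad |t_i\xi_{ij}|\le a<1 .
\end{equation}
Write $\tau=\E t_i^4$ and $\nu=N\E\xi_{ij}^4$, so that $\tau\nu\le a^2$. Conditionally on the $t_i$ such a matrix lies in ${\mathfrak M}$, and so Lemmas 1--3 apply. Let $X^\circ$ be $X$ with its first three rows set to zero, and let $U=(e_1,e_2,e_3)$. Then $U^TG^\circ=U^T$. For any matrix $X'=X^\circ+UW$, with $h:=zWG^\circ U$, it follows that
\begin{equation}\label{wood}
G'=G^\circ+zG^\circ UJWG^\circ,\qquad G'U=G^\circ UJ,\qquad J:=(1-h)^{-1}=U^TG'U .
\end{equation}

Entries of $G$ between neighbouring sites are of order one. The next lemma shows that they are too rare to spoil the fourth moment.

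\stat{Lemma 4}{\it Let $X$ be admissible, and let ${\cal A}$ be the event that $X^\circ$ is untangled and $m^\circ\le4$. Let $\zeta$ be a row of a matrix in ${\mathfrak M}$, independent of $X^\circ$. Then $\E[1_{\cal A}|\zeta G^\circ e_j|^4]\prec q^4$ for $j=1,2,3$.}

\pf Let $X^{[k]}$ be $X$ with its first $k$ rows set to zero, for $0\le k\le k_0=\lceil\log^2N\rceil$. Let ${\cal A}_k$ be the event that $X^{[k]}$ is untangled and $m^{[k]}\le5+k/k_0$. By Lemma 3(c), ${\cal A}_k\subset{\cal A}_{k+1}$ up to a negligible event. With $i=k+1$, exchangeability gives
$$S_k:=\frac1N\E\Big[1_{{\cal A}_k}\sum_{l,j}|G^{[k]}_{lj}|^4\Big]\le1+\E\Big[1_{{\cal A}_k}\sum_j|G^{[k]}_{ij}|^4\Big].$$
Write $G'=G^{[k+1]}$ and $g=zX_iG'e_i$. Then $G^{[k]}_{ii}=1/(1-g)$, and $G^{[k]}_{ij}=zX_iG'e_j/(1-g)$ for $j\ne i$.

Fix a small $\delta>0$. On ${\cal A}_{k+1}$, Lemma 3(a) and Chebyshev's inequality show that $|g|>\delta$ has conditional probability $O_\prec(q^2)$. Since $\sum_j|G^{[k]}_{ij}|^4\prec Nq^2$, this case contributes $O_\prec(Nq^4)$. For $|g|\le\delta$ use
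$$\E|X_iv|^4\le\frac{a^2}N\sum_l|v_l|^4+C\frac{|v|^4}{N^2}$$
with $v=G'e_j$. As $Nq^4\ge1$, we find
$$S_k\le a^2|z|^4(1-\delta)^{-4}S_{k+1}+O_\prec(Nq^4).$$
For small $\delta$ the coefficient is bounded by a constant less than one. Also $S_{k_0}\le N^C$. Hence $S_0\prec Nq^4$.

By exchangeability, $\E[1_{{\cal A}_0}\|Ge_j\|_4^4]=S_0$ for each $j$. By (\ref{wood}), $G^\circ U=GU(1-h)$, and on ${\cal A}$ the entries of $h$ are $O_\prec(1)$. Lemmas 1(a) and 3(c) give $\Pr({\cal A}\setminus{\cal A}_0)\le N^{-2+o(1)}$, while $\|G^\circ e_j\|_4^4\prec N$ on ${\cal A}$. Therefore $\E[1_{\cal A}\|G^\circ e_j\|_4^4]\prec Nq^4$ for $j\le3$. Finally $\E|\zeta v|^4\le C\|v\|_4^4/N$.\done

We come to the comparison. Put $p=1-\mu_N+1/N$. Let $\hat X$ be a matrix of independent centred Gaussians of variance $1/(Np)$, in which each row has been set to zero independently with probability $1-p$.

Take points $z_0,\dots,z_r$, $1\le r\le N$, with $|z_0|=1$ and $|z_\alpha-z_0|\le q^2$. Let $\chi:{\mathbb R}\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $F:{\mathbb R}^r\to[0,1]$ have all partial derivatives of order at most five bounded by a constant. Define
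\begin{equation}\label{Phi}
\Phi(X)=1_{X\ {\rm untangled}}\ F(u_1,\dots,u_r)\prod_{\alpha=0}^r\chi(m(z_\alpha)),\qquad u_\alpha=\log\Big|\frac{P(z_\alpha)}{P(z_0)}\Big| ,
\end{equation}
with $\Phi=0$ if some $P(z_\alpha)$ vanishes.

\stat{Proposition}{\it If $X$ satisfies (\ref{H}), then $\E\Phi(X)-\E\Phi(\hat X)\prec r^5Nq^5$.}

\pf In the first four steps $X$ is any admissible matrix. Call a matrix {\it good} if it is untangled and $m(z_\alpha)\le3$ for all $\alpha$.

Suppose two untangled matrices are obtained from one another by removing or restoring a bounded number of rows, and one of them is good. Then
\begin{equation}\label{near}
\hbox{their values of $u_\alpha$, and of $G(z_\alpha)/(Nq)$ in Frobenius norm, differ by }O_\prec(q).
\end{equation}
For $G$ this is Lemma 3(c). For $u_\alpha$, note that $P/P^{(j)}=1-zX_jG^{(j)}e_j$ has reciprocal $O_\prec(1)$. By Lemma 3(b) and (\ref{row}), it varies by $O_\prec(q)$ between $z_0$ and $z_\alpha$.

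{\it Step 1. Expansion in one variable.} For a matrix $X'$ and a real row vector $\zeta$, let $D_{X'}(\zeta)$ be the list $(g_\alpha,H_\alpha)_{0\le\alpha\le r}$ of the values at $z=z_\alpha$ of
$$g=z\zeta G'e_1,\qquad H=zG'e_1\zeta G'/(Nq).$$
Adding $ye_1\zeta$ to $X'$ has the effect
\begin{equation}\label{rank1}
P'\mapsto(1-yg)P',\qquad \frac{G'}{Nq}\mapsto\frac{G'}{Nq}+\frac{yH}{1-yg}.
\end{equation}
For an arbitrary list $D=(g_\alpha,H_\alpha)$ set $|D|_*=\max_\alpha(|g_\alpha-g_0|+\|H_\alpha\|_F)$ and $|D|=|D|_*+|g_0|$. Let $\psi(y)$ be the result of substituting (\ref{rank1}) into $\Phi(X')$, with the indicator unchanged, and put $\psi=0$ if $X'$ is not good. The chain rule gives
\begin{equation}\label{der}
|\psi^{(k)}(y)|\le Cr^k|D|_*|D|^{k-1},\qquad 1\le k\le5,\quad |y||D|\le1/2 .
\end{equation}
The derivative $\psi^{(4)}(0)$ is a real quartic form in $D$. Let $Q_{X'}$ be the associated symmetric real 4-linear form. We abbreviate $Q[D,D,D,D]$ to $Q[D^4]$, and $Q[D,D,D',D']$ to $Q[D^2,D'^2]$.

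We use this in two situations. For a {\it site}, $X'=X^{(1)}$, $\zeta=\xi_1$ and $y=t_1$. For a {\it bond}, $X'$ is $X$ with $\xi_{1j}$ set to zero, $\zeta=t_1e_j^T$ and $y=\xi_{1j}$. In both, $y$ is independent of $(X',\zeta)$. If $X'$ is good, Lemma 3 and (\ref{row}) give $|D|_*\prec q$ and $|D|\prec1$ for $D=D_{X'}(\zeta)$. Except when $X$ has a tangle and $X'$ has none,
\begin{equation}\label{taylor}
\Phi(X)=\sum_{k=0}^4\frac{\psi^{(k)}(0)}{k!}y^k+O_\prec\big(r^5|y|^5q|D|^4\,1_{X'\ {\rm good}}\big).
\end{equation}
Indeed, if $X'$ is not good then both sides vanish outside a negligible event, by (\ref{near}). If $X'$ is good and $|y||D|\le1/2$, use (\ref{der}). In the remaining case $|y|^{-1}\prec1$ and $|D|^{-1}\prec1$. It then suffices that $\Phi(X)-\Phi(X')$ and the terms with $k\ge1$ are $O_\prec(r^4q)$, which follows from (\ref{near}) and (\ref{der}). By Lemma 1(a), the excepted event has probability at most $N^{-2+o(1)}$, and at most $N^{-3+o(1)}$ for a bond with $j\ne1$.

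{\it Step 2. Removal of three rows.} Let $X'=X^\circ+UW$ be $X$, or $X^{(1)}$, or $X$ with $\xi_{12}$ set to zero. Let $\zeta,\zeta'$ be independent copies of a row of $\xi$, independent of $X'$. Let $\Gamma$ be $q$ plus the largest modulus of an entry of $WG^\circ U$, $\zeta G^\circ U$ or $\zeta'G^\circ U$ at $z=z_0$. On the event ${\cal A}$ of Lemma 4 at $z_0$,
\begin{equation}\label{Gam}
\Gamma\prec1,\qquad \E[1_{\cal A}\Gamma^4]\prec q^4 .
\end{equation}
Call a list $D$ {\it regular} if $|D|_*\prec q$ and $|D|\prec\Gamma$.

Suppose $X'$ is untangled and one of $X'$, $X^\circ$ is good. Then ${\cal A}$ holds, up to a negligible event. The lists $D_{X^\circ}(\zeta)$ and $t_jD_{X^\circ}(\xi_j)$, $j=2,3$, are regular, and we claim that
\begin{equation}\label{cav}
D_{X'}(\zeta)=D_{X^\circ}(\zeta)+\Gamma\cdot\hbox{regular},\qquad
D_{X'}(e_j^T)=z_0t_jD_{X^\circ}(\xi_j)+\Gamma\cdot\hbox{regular}.
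\end{equation}
To see this use (\ref{wood}). The entries of $h$ and $\zeta G^\circ U$ are $O_\prec(\Gamma)$, and those of $J$ are $O_\prec(1)$. All of them vary by $O_\prec(q)$ with $\alpha$. The scalar parts of (\ref{cav}) now follow from
$$\zeta G'U=\zeta G^\circ U(1+hJ),\qquad G'_{j1}=h_{j1}+(h^2J)_{j1},\qquad h_{j1}=zt_j\xi_jG^\circ e_1,$$
together with $|z_\alpha-z_0|\le q^2$. For the matrix parts, the vectors $G'e_1$, $\zeta G'$ and $e_j^TG'$ differ from $G^\circ e_1$, $\zeta G^\circ$ and $zt_j\xi_jG^\circ$ by vectors of norm $O_\prec(\Gamma q\sqrt N)$. In the last case we have used $1\le q^2\sqrt N$.

By (\ref{der}) and polarization, $Q_{X'}$ is $O_\prec(r^4q\Gamma^3)$ on regular lists. Differentiating its coefficients with respect to the $u_\alpha$ and the $G(z_\alpha)/(Nq)$ costs one more factor $r$. So by (\ref{near}), $Q_{X'}-Q_{X^\circ}$ is $O_\prec(r^5q^2\Gamma^3)$ on regular lists. Replacing $Q_{X'}$ by $Q_{X^\circ}$, and each of its arguments by the leading term in (\ref{cav}), therefore makes an error $O_\prec(r^5q\Gamma^4)$.

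Write $\simeq$ for equality up to $O_\prec(r^5q^5)$. By (\ref{Gam}) and Lemma 1(a), this replacement preserves expectations up to $\simeq$. The same is true if all four arguments are multiplied by a complex number $\omega$ of modulus one.

{\it Step 3. A bond is equivalent to a site.} With $D=D_X$ define
$$V(\omega)=\E Q_X[(\omega D(\zeta))^4],\quad V_4(\omega)=\E Q_X[(\omega D(e_2^T))^4],\quad V_{22}(\omega)=\E Q_X[(\omega D(e_2^T))^2,(\omega D(e_3^T))^2].$$
The variables $t_1,t_2,t_3,\xi_1,\xi_2,\xi_3$ are independent of each other and of $X^\circ$. Hence Step 2 gives
\begin{equation}\label{sb}
\E\psi^{(4)}(0)\simeq V(1)\quad\hbox{for a site},\qquad \E\psi^{(4)}(0)\simeq\tau^2V(z_0)\quad\hbox{for the bond }\xi_{12}.
\end{equation}
We claim that $V(z_0)\simeq V(1)$. Uniformly in $\omega$,
\begin{equation}\label{three}
V_4(\omega)\simeq\tau V(z_0\omega),\qquad V_{22}(\omega)\simeq V_{22}(z_0\omega),\qquad V(\omega)\simeq\nu V_4(\omega)+3V_{22}(\omega).
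\end{equation}
The first relation is Step 2. For the second, Step 2 gives $V_{22}(\omega)\simeq\E Q_X[(z_0\omega D(\zeta))^2,(z_0\omega D(\zeta'))^2]$; now expand $\zeta,\zeta'$ in coordinates and average. The third comes from expanding $\zeta$ in the definition of $V$. In these expansions the indices other than $1$ are exchangeable. The exceptional terms, in which an index equals $1$ or the indices of two pairs coincide, have total weight $O(1/N)$. They contribute $O_\prec(r^4q/N)$, and $q/N\le q^5$.

By (\ref{three}), the function $\Delta(\omega)=V(z_0\omega)-V(\omega)$ satisfies $\Delta(\omega)\simeq\tau\nu\Delta(z_0\omega)$. Take the supremum over $|\omega|=1$. Since $\tau\nu\le a^2<1$, the claim follows.

{\it Step 4. A conserved quantity.} Take two laws for the $t_i$ and two laws for the $\xi_{ij}$, all four combinations being admissible. Give the $\xi_{ij}$ the mixture of their two laws with weights $(1-\theta,\theta)$, and the $t_i$ the mixture with weights $(1-\theta',\theta')$. Here $\theta'$ is a function of $\theta$ with bounded derivative.

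The derivative $d\,\E\Phi/d\theta$ is a sum over the $N$ sites and $N^2$ bonds. Each term is the change in $\E\Phi$ when one variable passes from its first law to its second, multiplied by $d\theta'/d\theta$ in the case of a site. Insert (\ref{taylor}). Its proof is unaffected by giving $y$ either law. The terms with $k\le3$ cancel, because the first three moments agree.

By (\ref{Gam}) and (\ref{cav}), the remainder contributes $O_\prec(r^5q^5)$ per site. Since $\E|\xi_{ij}|^5\le1/N$, it contributes $O_\prec(r^5q^5/N)$ per off-diagonal bond. A diagonal bond contributes $O_\prec(r^5q/N)$ in all, and the events excepted in (\ref{taylor}) contribute a total of $O_\prec(r^4/N)$. With (\ref{sb}), $V(z_0)\simeq V(1)$ and $V(1)\prec r^4q$, we arrive at
\begin{equation}\label{flow}
\frac{d}{d\theta}\E\Phi=\frac N{24}\,V(1)\Big(\frac{d\tau}{d\theta}+\tau^2\frac{d\nu}{d\theta}\Big)+O_\prec(r^5Nq^5).
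\end{equation}
The main term vanishes if $1/\tau-\nu$ is held fixed.

{\it Step 5. The path.} For $1/N\le\nu\le\mu_N$ put $p_\nu=1-\mu_N+\nu$. Define the model ${\cal M}_\nu$ by
$$\xi_{ij}=\pm\sqrt\nu\ \hbox{ with total probability }\frac1{N\nu},\qquad t_i=\pm p_\nu^{-1/2}\ \hbox{ with total probability }p_\nu,$$
both variables being zero otherwise. In this model $1/\tau-\nu=1-\mu_N$, and $|t_i\xi_{ij}|^2\le\nu/p_\nu\le a^2$.

The given matrix $X$ has $\tau=1$ and $\nu=\mu_N$. So (\ref{flow}) compares it with ${\cal M}_{\mu_N}$.

Next divide $[1/N,\mu_N]$ into a bounded number of intervals. Take them so short that the four combinations of laws from the endpoints $\nu_0,\nu_1$ of an interval are admissible with $(1+a)/2$ in place of $a$. On such an interval let $\nu=(1-\theta)\nu_0+\theta\nu_1$ and $\theta'=\theta p_{\nu_1}/p_\nu$. Then $\tau=1/p_\nu$ throughout, and (\ref{flow}) takes us to ${\cal M}_{1/N}$.

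In a last stage change $\xi_{ij}$ from $\pm N^{-1/2}$ to a Gaussian. To keep it bounded, replace $|\xi_{ij}|$ on the negligible event $|\xi_{ij}|>N^{-1/4}$ by its conditional root mean square. Here $d\tau/d\theta=0$ and $d\nu/d\theta=O(1/N)$, so the main term of (\ref{flow}) is $O_\prec(r^4q)$. Up to a negligible event the final model is $\hat X$.\done

It remains to remove the cutoffs from (\ref{Phi}) and to recover the eigenvalues. From now on
\begin{equation}
q=N^{-9/40},\qquad R=N^{1/1000},\qquad r=\lceil R^{11}\rceil,\qquad 1/z(w)=\lambda_*(1+w/\sqrt N),
\end{equation}
and $z_0=z(0)$. Thus $r^5Nq^5=O(N^{-0.07})$, and $|z(w)-z_0|\le q^2$ for $|w|\le5R$. Let $n$ be the number of non-zero rows of $\hat X$. It is binomial with mean $n_0=Np$. The non-zero eigenvalues of $\hat X$ are those of an $n\times n$ matrix $\hat X_{(n)}$ of independent Gaussians of variance $1/n_0$.

Bounds of the next type are known close to the edge; see \cite{CES21} and the references there. We give a direct proof for the range required.

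\stat{Lemma 5}{\it For $\hat X$, and uniformly in $|w|\le5R$, $\ \Pr(m(z(w))>1)\le CRN^{-1/40}$.}

\pf Condition on $n$. Outside a negligible event, $|n-n_0|\le R\sqrt N$ and $\hat X$ has bounded operator norm. With $\lambda=1/z(w)$, the block triangular form of $\hat X$ gives $\|G\|_F^2\le C\|(\hat X_{(n)}-\lambda)^{-1}\|_F^2+N$.

Put $\rho_k=|(\hat X_{(k)}-\lambda)^{-1}e_1|^{-2}$. By orthogonal invariance, $e_1$ may be replaced by an independent uniformly distributed real unit vector. The Paley--Zygmund inequality then reduces the claim to $\Pr(\rho_n\le s_0)\le CRN^{-1/40}$, where $s_0=C/(Nq^2)=CN^{-11/20}$.

Let $x$ be the first row of $\hat X_{(k)}$, and $y$ the part of its first column below the diagonal. Let $\hat X_{(k-1)}$ be the lower right block, and $v=(1,-(\hat X_{(k-1)}-\lambda)^{-1}y)$. Then
$$\rho_k=\Big|\frac{\lambda}{|v|}-\frac{xv}{|v|}\Big|^2,\qquad \frac1{|v|^2}\stackrel d=\frac{\rho_{k-1}}{\rho_{k-1}+|y|^2}.$$
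Given $v$, the variable $xv/|v|$ is a centred Gaussian in the plane with total variance $1/n_0$. Integration along its principal axes gives
$$\E(e^{-\rho_k/s}\,|\,v)\le(s/s')^{1/2}\exp\Big(-\frac{|\lambda|^2}{s'|v|^2}\Big),\qquad s'=s+2/n_0 .$$
Let $k_1=\lfloor\sqrt N/R^2\rfloor$, $n-k_1<k\le n$ and $b=1+CR/\sqrt N$. Outside a negligible event $|y|^2+N^{-1/2}\le b|\lambda|^2$, and then $|\lambda|^2\rho_{k-1}/(\rho_{k-1}+|y|^2)\ge\min(\rho_{k-1},N^{-1/2})/b$. Hence, for $s\le CN^{-1/2}R^{-2}$,
$$\E e^{-\rho_k/s}\le(s/s')^{1/2}\,\E e^{-\rho_{k-1}/(bs')}+O(N^{-K}).$$
Iterate this $k_1$ times, with $s_{j+1}=b(s_j+2/n_0)$. As $b^{k_1}\le2$, all the $s_j$ are in the allowed range, and $s_{k_1}\ge2k_1/n_0$. The product of the prefactors is $(b^{k_1}s_0/s_{k_1})^{1/2}\le CRN^{-1/40}$. Markov's inequality finishes the proof.\done

\noindent{\it Proof of Theorem 1.} Put $u(w)=\log|P(z(w))/P(z_0)|$. Since $rRN^{-1/40}\to0$, Lemmas 1 and 5 show that for $\hat X$ the product of the cutoffs in (\ref{Phi}) has expectation tending to one. The Proposition with $F=1$ gives the same for $X$. In particular $m(z_0)\le2$ with probability tending to one. For general $F$ it now follows that
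\begin{equation}\label{fdd}
\E_XF(u(w_1),\dots,u(w_r))-\E_{\hat X}F(u(w_1),\dots,u(w_r))\to0,
\end{equation}
uniformly in $|w_\alpha|\le5R$. Here $F$ is read as zero where its arguments are not finite.

We next bound $u$ from above. For $\hat X$, orthogonality of the terms in the expansion of the determinant gives
$$\E|P(z(w))|^2=\sum_{k=0}^N\frac{N!\,|z(w)|^{2k}}{(N-k)!\,N^k}\le(N+1)e^{CR^2},\qquad |w|\le6R .$$
We also use the concentration theorem for log-determinants in \cite{TV15}. It implies that, for each $\beta>0$ and uniformly in $|\Lambda|\le2\sqrt n$, one has $\sum_j\log|\Lambda_j-\Lambda|\ge n\log|\Lambda|-n^\beta$ with probability tending to one. Thus $\log|P(z_0)|\ge-R$. Together with the sub-mean value inequality for $|P|^2$, this shows that for $\hat X$, with probability tending to one, $u\le R^3/2$ throughout $|w|\le5R$.

To transfer this bound, take the $w_\alpha$ independent and uniform in $|w|\le5R$, and apply (\ref{fdd}) to $F=\prod_\alpha\chi(u_\alpha-R^3+2)$. With probability tending to one, all the sampled values for $X$ are at most $R^3$. A set of area greater than $1$ is missed with probability at most $\exp(-r/(25\pi R^2))$. So with probability tending to one, the part of the disk where $u>R^3$ has area at most $1$.

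Now use an argument of Domar \cite{Do57}. The function $u$ is subharmonic. If $u(w)\ge3R^3$ and $|w|\le5R-1$, averaging over the unit disk about $w$ produces a point $w'$ of that disk with $u(w')\ge\pi(u(w)-R^3)\ge2u(w)$. Starting from $|w|\le4R$ this can be repeated $\lfloor R\rfloor$ times. But
$$P(z)/P(z_0)=\det\big(1-(z-z_0)XG(z_0)\big)$$
shows that $u\le CN\log N$ when $m(z_0)\le2$, which is a contradiction. Hence for both ensembles, with probability tending to one, $u\le3R^3$ on $|w|\le4R$. Since $u(0)=0$, the Poisson--Jensen formula then bounds the mean of $u^2$ over $|w|\le R$ by $CR^6$.

Let $f$ be a smooth real function supported in $|w|\le R$, with $|\nabla^2f|\le C$. It may depend on $N$. Green's formula gives
$${\cal N}(f):=\sum_jf\big(\sqrt N(\lambda_j/\lambda_*-1)\big)=\frac1{2\pi}\int u\,\nabla^2f\ d^2w .$$
For independent uniform points $w_\alpha$ of $|w|\le R$, the sum $(R^2/2r)\sum_\alpha u(w_\alpha)\nabla^2f(w_\alpha)$ is an unbiased estimate of this integral. On the event just described its conditional variance is at most $CR^{10}/r\to0$. So (\ref{fdd}) yields
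\begin{equation}\label{lin}
\E_X\varphi({\cal N}(f))-\E_{\hat X}\varphi({\cal N}(f))\to0
\end{equation}
for every smooth $\varphi:{\mathbb R}\to[0,1]$ with bounded derivatives.

The non-zero eigenvalues of $\hat X$ are $\lambda_j=\Lambda_j/\sqrt{Np}$, and
$$\sqrt{Np}\,(\lambda_j/\lambda_*-1)=(\Lambda_j/\lambda_*-\sqrt n)+(\sqrt n-\sqrt{Np}).$$
Here $p\to1-\mu$, and the last bracket converges in law to $\frac12\sqrt\mu\,Z$. Conditioning on $n$ and using (\ref{gin}) proves (\ref{main}) for $\hat X$. By (\ref{lin}) it holds for $X$.

Finally take $\lambda_*=1$. The limit process is simple, and the spectrum is invariant under conjugation. The unique eigenvalue approaching a real point of the limit is therefore itself real. So the real eigenvalues converge to the real points of $\Xi_1+\frac12\sqrt\mu\,Z$.

To obtain (\ref{largest}) we must exclude real eigenvalues escaping to $w=+\infty$. Theorem 2 excludes $w\ge R/2$. For fixed $A$ choose $f\ge0$ equal to $1$ on $[A,R/2]$, supported within distance $1$ of this interval, and with bounded Laplacian. The Gaussian decay of the Ginibre densities, and the tightness of $\sqrt n-\sqrt{Np}$, give
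$$\lim_{A\to\infty}\limsup_{N\to\infty}\ {\Pr}_{\hat X}({\cal N}(f)\ne0)=0 .$$
By (\ref{lin}), the probability that $X$ has a real eigenvalue with $A\le w\le R/2$ vanishes in the same limit. This proves (\ref{largest}).\done

We remark on the hypotheses. Symmetry of the entries removes the third order term of (\ref{taylor}), so the adjacency matrices of \cite{He23,CZ26} are not covered. The bound $a<1$ prevents a single short cycle from producing an eigenvalue outside the unit disk. It excludes Gaussian weights at bounded degree. Nothing is asserted about the bulk of the spectrum, or about the law of the rightmost complex eigenvalue.

Under (\ref{H}), then, the edge statistics found by Forrester and Nagao \cite{FN07} and by Borodin and Sinclair \cite{BS09} persist in webs with a bounded mean number of links per species. Dilution enters through the single number $\mu$. It reduces the effective number of species from $N$ to a binomial variable of mean about $(1-\mu)N$, and (\ref{stab}) gives the resulting probability of non-oscillatory stability at May's threshold.

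\end{document}
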